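\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\dg}{\Delta g}

\title{DNA unzipping: convergence of the Bayes estimator via a midpoint inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andreoletti and Diel showed that the most probable base sequence of a DNA molecule, given $R$ mechanical unzippings, converges almost surely to the true one. We give a short proof that treats discrete and continuous time together. Since each unzipping opens every pair at least once, the negative log-likelihood has a convexity gap at least proportional to $R$ on every trajectory. Integrating this inequality proves the theorem, with no moment computation and no law of large numbers. We also recover the error exponents of Andreoletti and Diel, show that $O(\log M)$ unzippings suffice for a molecule of length $M$, and settle a boundary problem in the discrete model.
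\end{abstract}

\section{Introduction}

\subsection{The physical problem}

When the two strands of a DNA molecule are pulled apart, as in the experiments of Bockelmann, Essevaz-Roulet and Heslot \cite{BEH}, the base pairs open one after another. Thermal noise also closes them again, so the number of open pairs performs a random walk. The resistance of a pair depends on its own base and on the next one. One can therefore try to read the sequence from several recordings of this walk.

\subsection{The model}

We use the setting of \cite{AD}. The molecule is a random sequence $b\in\{A,T,C,G\}^M$, $M\ge2$, with an arbitrary law $\pi(\alpha)=\Pp(b=\alpha)$. The pair $x$ has binding energy $g_0(b_x,b_{x+1})$. The function $g_0$, the work $g_1(f)$ of the force and two constants $\beta,r>0$ are known, and $\dg:=g_0-g_1(f)$. Given $b$, an unzipping is a walk started at $1$ and stopped on reaching $M$.

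In \emph{the continuous case}, the walk jumps from $x$ to $x+1$ at rate $re^{-\beta g_0(b_x,b_{x+1})}$ and to $x-1$ at rate $\mu_x$, where $\mu_1=0$ and $\mu_x=re^{-\beta g_1(f)}$ for $x\ge2$.

In \emph{the discrete case}, it steps from $x$ to $x+1$ with probability
\begin{equation}\label{px}
p_x=\big(1+e^{\beta\dg(b_x,b_{x+1})}\big)^{-1},\qquad 1\le x\le M-1,
\end{equation}
and to $x-1$ otherwise. From $0$ it returns to $1$. Both \eqref{px} and the conflicting convention $p_1=1$ appear in \cite{AD}. The formula in their theorem corresponds to \eqref{px}, which we use in Section \ref{sec2}. With $p_1=1$ the discrete statement needs a correction, which we state and prove in Section \ref{boundary}.

Our only hypothesis is that
\begin{equation}\label{H}
g_0(a,\cdot)\text{ is injective for every base }a.
\end{equation}
This is half of the hypothesis of \cite{AD}, where $g_0(\cdot,a)$ is also assumed injective.

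We observe $R$ unzippings, independent given $b$, and call these data $Z^R$. Summing over the $R$ trajectories, let $L^+_x$ and $L^-_x$ be the numbers of jumps from $x$ to $x+1$ and to $x-1$, and let $S_x$ be the time spent at $x$. We write $\Pp^\alpha$ and $\Ep^\alpha$ for probability and expectation given $b=\alpha$. Sums and products over $x$ run from $1$ to $M-1$.

\subsection{Some earlier results and their proofs}

The Bayesian treatment of this problem is due to Baldazzi, Cocco, Marinari and Monasson \cite{BCMM}; see also \cite{BBCMM}. The product form of the likelihood used below can be found in \cite{BBCMM,CM}. Andreoletti and Diel \cite[Theorem 2.3]{AD} gave the posterior law of $b$ and proved that its maximiser converges almost surely. They compute the law of the jump counts, deduce the moments of $L_x^+$ and $S_x$, apply the laws of large numbers and of the iterated logarithm, and minimise the limiting function. For a related model, Cocco and Monasson \cite{CM} had sketched a shorter version of this argument, based on the identity between the mean number of jumps and the rate times the mean sojourn time. The later papers \cite{CFLLM,ALM} address a different question, the estimation of the law of the environment from one long trajectory.

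As there are finitely many sequences, two general methods also apply. Both begin by checking that different sequences give different laws on trajectories. Wald's method \cite{Wald} continues with the strict Jensen inequality for these laws and the strong law of large numbers. The other uses the strict Cauchy--Schwarz inequality to show that their Bhattacharyya coefficient is less than $1$, multiplies over the independent unzippings, and concludes with the Bhattacharyya error bound \cite{Kailath} and the Borel--Cantelli lemma.

\subsection{A pathwise point of view}

All these arguments separate two sequences through an average over trajectories. We separate them by an inequality valid on each trajectory. It comes from the fact that a walk cannot go from $1$ to $M$ without crossing every edge:
\begin{equation}\label{cross}
L_x^+\ge R\qquad\text{for }1\le x\le M-1 .
\end{equation}
In suitable coordinates, the negative log-likelihood is a linear function plus strictly convex functions of one variable with weights $L_x^+$. When two candidates are compared with their midpoint, the linear part cancels and \eqref{cross} bounds the rest. No separate comparison of the laws of the trajectories is needed, and the only integral we evaluate is the total mass of a probability measure.

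Several ingredients are borrowed. Bounding the smaller of two densities by their geometric mean is the idea of the Bhattacharyya bound \cite{Kailath}. In an exponential family the Bhattacharyya distance equals a convexity gap, and weighted gaps tend to a Bregman divergence; see Nielsen and Boltz \cite{NB}. Our inequality \eqref{mid} reduces to that identity for a molecule that never closes, and we use the same limit in Section \ref{control}. An intermediate walk already appears in \cite{CM}. There the rates are interpolated geometrically, which produces a killed walk whose survival probability remains to be computed. What we add is the choice of an interpolation whose remainder involves only the $L_x^+$, so that \eqref{cross} replaces this computation.

Section \ref{sec2} proves the theorem and then its two corollaries from \cite{AD}. Section \ref{sec3} gives a bound for fixed $R$ and treats the convention $p_1=1$.

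\section{The Bayes estimator and its asymptotics in $R$}\label{sec2}

The two cases differ only through the following table, in which $a,a'$ are bases and $s>0$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c|c}
 & \theta(a,a') & \psi(s) & V_x\\ \hline
\text{continuous case} & re^{-\beta g_0(a,a')} & \log(r/s) & S_x\\
\text{discrete case} & \log\big(1+e^{-\beta\dg(a,a')}\big) & -\log(1-e^{-s}) & L_x^-
\end{array}
\]
In both cases $\theta$ is a strictly decreasing function of $g_0$. Also $\psi$ is strictly convex, its derivative being $-1/s$ or $-1/(e^s-1)$.

For any $u\in(0,\infty)^{M-1}$, the \emph{walk with parameter $u$} has opening rates $u_x$ and closing rates $\mu_x$ in the continuous case, and has $p_x=1-e^{-u_x}$ in the discrete case. The unzipping of a sequence $\alpha$ has parameter $\theta^\alpha:=(\theta(\alpha_x,\alpha_{x+1}))_x$, but $u$ need not come from a sequence. Put
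\[
J(u):=\sum_x\big(L_x^+\psi(u_x)+V_xu_x\big).
\]

\begin{lemma}\label{lik}
For each $R$ there is a measure $\nu$ such that, for every $u$, the law of $R$ independent walks with parameter $u$ is $e^{-J(u)}d\nu$. In particular $\int e^{-J(u)}d\nu=1$.
\end{lemma}

\begin{proof}
The chain is finite and $M$ is accessible from every site, so each walk stops almost surely after finitely many jumps. In the discrete case, multiplying the probabilities of the steps gives $e^{-J(u)}$, and $\nu$ is the counting measure. In the continuous case, a stay of length $t$ at $x$ has density $u_xe^{-(u_x+\mu_x)t}$ if it ends with an opening, and $\mu_xe^{-(u_x+\mu_x)t}$ if it ends with a closing. The product over all stays is
\[
e^{-J(u)}\prod_x r^{L_x^+}\mu_x^{L_x^-}e^{-\mu_xS_x}\qquad(0^0=1).
\]
This is the density with respect to the counting measure on paths and the Lebesgue measure on holding times. The last product does not involve $u$, and we absorb it into $\nu$.
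\end{proof}

\subsection{Recovering the whole molecule}

The \emph{global information} of a sequence $\alpha$ is
\[
I(\alpha):=-\log\pi(\alpha)+J(\theta^\alpha),
\]
with $I(\alpha)=+\infty$ if $\pi(\alpha)=0$. Substituting the two rows of the table gives exactly the two expressions of \cite[Section 2.2]{AD}. As there, the first base is known. The estimator $\tilde b$ minimises $I$ among the sequences that begin with $b_1$, ties being broken by any fixed rule.

\begin{theorem}[Andreoletti and Diel]\label{main}
In both cases, for every sequence $\alpha$ with $\alpha_1=b_1$,
\begin{equation}\label{bayes}
\Pp\big(b=\alpha\,\big|\,Z^R,b_1\big)=\frac{e^{-I(\alpha)}}{\sum_{\gamma:\,\gamma_1=b_1}e^{-I(\gamma)}} .
\end{equation}
Under \eqref{H}, almost surely $\tilde b=b$ for all large $R$.
\end{theorem}

\begin{proof}
By Lemma \ref{lik}, the joint law of the sequence and the data is
$\Pp(b=\alpha,\,Z^R\in dz)=e^{-I(\alpha)}\nu(dz)$. Normalising gives \eqref{bayes}.

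Let $\alpha\ne\gamma$ be sequences of positive probability with the same first base. Put $u=\theta^\alpha$, $v=\theta^\gamma$ and $w=(u+v)/2$. If $x+1$ is the first site at which $\alpha$ and $\gamma$ differ, then $u_x\ne v_x$ by \eqref{H}. By strict convexity, all the terms of
\[
c(\alpha,\gamma):=\sum_x\Big(\frac{\psi(u_x)+\psi(v_x)}{2}-\psi(w_x)\Big)
\]
are nonnegative and at least one is positive. The linear part of $J$ cancels in $\frac12(J(u)+J(v))-J(w)$, which leaves these same terms with weights $L_x^+\ge R$. Hence, whatever the data,
\begin{equation}\label{mid}
\frac{J(u)+J(v)}{2}\ \ge\ J(w)+R\,c(\alpha,\gamma).
\end{equation}
Where $I(\gamma)\le I(\alpha)$, we therefore have
\[
e^{-I(\alpha)}\le e^{-(I(\alpha)+I(\gamma))/2}
\le\sqrt{\pi(\alpha)\pi(\gamma)}\;e^{-Rc(\alpha,\gamma)}\,e^{-J(w)} .
\]
Since $e^{-J(w)}$ has integral $1$,
\begin{equation}\label{pair}
\Pp\big(b=\alpha,\ I(\gamma)\le I(\alpha)\big)\le\sqrt{\pi(\alpha)\pi(\gamma)}\;e^{-Rc(\alpha,\gamma)} .
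\end{equation}
This is summable in $R$, and there are finitely many pairs $(\alpha,\gamma)$. By the Borel--Cantelli lemma, $b$ is almost surely the unique minimiser for all large $R$.
\end{proof}

The proof of the theorem is complete. The rest of the paper draws further consequences from the same inequality, always under \eqref{H}.

\subsection{Control of the number of errors}\label{control}

For two sequences with the same first base, let $N(\alpha,\gamma)$ be the number of sites $x$ with $\alpha_x=\gamma_x$ and $\alpha_{x+1}\ne\gamma_{x+1}$. Then $\tilde n_e:=N(b,\tilde b)$ counts the separate blocks of errors, and $\tilde n_e\ge1$ means $\tilde b\ne b$. Define
\begin{align*}
D(s,s')&:=\psi(s')-\psi(s)-\psi'(s)(s'-s),\\
\kappa&:=\min_{a}\,\min_{a'\ne a''}D\big(\theta(a,a'),\theta(a,a'')\big).
\end{align*}
Strict convexity and \eqref{H} give $D\ge0$ and $\kappa>0$. Suppose that $s,s'$ correspond to the energies $E,E'$. In the continuous case $D(s,s')=e^{\beta(E-E')}-1-\beta(E-E')$, so $\kappa$ is the constant $\Delta F^-$ of \cite{AD}. In the discrete case $D(s,s')$ is their $G_{E-g_1(f)}(E'-g_1(f))$. The next statement thus contains Corollaries 2.4 and 2.5 of \cite{AD}.

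\begin{corollary}\label{rate}
For every $h\ge1$, almost surely the following limit exists, possibly infinite, and
\[
\lim_{R\to\infty}-\frac1R\log\Pp\big(\tilde n_e\ge h\,\big|\,Z^R,b_1\big)\ \ge\ h\kappa .
\]
\end{corollary}

\begin{proof}
Keep $\alpha,\gamma,u,v$ as above and take first $R=1$. For any parameter $w$ we have $J(w)-J(u)\ge1-e^{J(u)-J(w)}$. By Lemma \ref{lik}, the right side is integrable with mean $0$ under $\Pp^\alpha$. So $K(w):=\Ep^\alpha[J(w)-J(u)]$ is well defined in $[0,\infty]$. For $w=(1-t)u+tv$ with $0<t<1$, the argument for \eqref{mid} gives
\[
t\big(J(v)-J(u)\big)\ge J(w)-J(u)+\sum_x\big((1-t)\psi(u_x)+t\psi(v_x)-\psi(w_x)\big).
\]
Take expectations, use $K(w)\ge0$, divide by $t$ and let $t\to0$. This yields
\[
K(v)\ge\sum_xD(u_x,v_x)\ge\kappa\,N(\alpha,\gamma).
\]

For general $R$, the difference $J(v)-J(u)$ is, under $\Pp^\alpha$, a sum of $R$ independent and identically distributed terms of mean $K(v)$. By the strong law of large numbers, $(I(\gamma)-I(\alpha))/R\to K(\theta^\gamma)$ almost surely. By Theorem \ref{main}, $\Pp^\alpha$-almost surely $\tilde b=\alpha$ for large $R$. Formula \eqref{bayes} then shows that $\Pp(\tilde n_e\ge h\,|\,Z^R,b_1)$ equals
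\[
\sum_{\gamma:\ \gamma_1=\alpha_1,\ \pi(\gamma)>0,\ N(\alpha,\gamma)\ge h}e^{-(I(\gamma)-I(\alpha))}
\]
divided by a number in $[1,4^M]$. The limit is therefore the minimum of $K(\theta^\gamma)$ over these $\gamma$, or $+\infty$ if there are none. It is at least $h\kappa$.
\end{proof}

\section{Some extensions of the method}\label{sec3}

\subsection{A fixed number of unzippings, and variable forces}

Let $\delta>0$ be the minimum of $\frac12(\psi(s)+\psi(s'))-\psi(\frac{s+s'}2)$ over distinct values $s,s'$ of the function $\theta$. It depends neither on $M$ nor on $\pi$. In the continuous case it does not depend on the force either, since
\[
\delta=\log\cosh(\beta\eta/2),
\]
where $\eta$ is the smallest gap between two distinct values of $g_0$.

\begin{proposition}\label{finite}
For every $R\ge1$,
\[
\Pp(\tilde b\ne b)\le\big(1+3e^{-\delta R}\big)^{M-1}-1 .
\]
In particular, if $0<\varepsilon<1$ and $R\ge\delta^{-1}\log(6M/\varepsilon)$, then $\Pp(\tilde b\ne b)\le\varepsilon$.
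\end{proposition}

\begin{proof}
Let $d(\alpha,\gamma)$ be the number of sites $x$ with $\theta^\alpha_x\ne\theta^\gamma_x$, so that $c\ge\delta d$. Sum \eqref{pair} over ordered pairs. As $\sqrt{\pi(\alpha)\pi(\gamma)}\le\frac12(\pi(\alpha)+\pi(\gamma))$ and $d$ is symmetric,
\[
\Pp(\tilde b\ne b)\le\sum_\alpha\pi(\alpha)\Big(\sum_{\gamma:\,\gamma_1=\alpha_1}e^{-\delta R\,d(\alpha,\gamma)}-1\Big).
\]
Given $\alpha$ and $\gamma_x$, hypothesis \eqref{H} allows at most one value of $\gamma_{x+1}$ with $\theta^\gamma_x=\theta^\alpha_x$. Summing successively over $\gamma_M,\dots,\gamma_2$ thus produces $M-1$ factors, each at most $1+3e^{-\delta R}$. For the stated values of $R$ the bound is at most $e^{\varepsilon/2}-1\le\varepsilon$.
\end{proof}

In the continuous case the closing rates enter the proofs only through $\nu$. Theorem \ref{main} and Proposition \ref{finite} therefore hold, with the same estimator and the same constant, when the force is any prescribed function of the site and of the index of the unzipping. Such forces are proposed in \cite[Section 3]{AD}. The trajectories then need not be identically distributed.

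\subsection{The discrete walk with $p_1=1$}\label{boundary}

If $p_1=1$, the law of the discrete walk depends on $b$ only through the energies at the sites $2,\dots,M-1$, which we call the \emph{visible} energies. The experimental values quoted in \cite{AD} satisfy $g_0(A,A)=g_0(T,T)$. Hence $AAA\cdots A$ and $ATT\cdots T$ have the same first base and produce data with the same law. If both have positive probability, no estimator converges almost surely to $b$. The following statement replaces Theorem \ref{main} under this convention.

\begin{proposition}
In the discrete case with $p_1=1$, delete the term $x=1$ from $J$, and hence from $I$. Then \eqref{bayes} holds, and:
\begin{enumerate}
\item almost surely, $\tilde b$ and $b$ have the same visible energies for all large $R$;
\item if some estimator based on $(Z^R,b_1)$ converges almost surely to $b$, then so does $\tilde b$;
\item if $b_2$ is also known, the minimiser of $I$ among the sequences beginning with $b_1b_2$ is almost surely equal to $b$ for all large $R$.
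\end{enumerate}
\end{proposition}

\begin{proof}
Steps from site $1$ now contribute a factor $1$ to the likelihood. So Lemma \ref{lik}, \eqref{bayes}, \eqref{mid} and \eqref{pair} hold with all sums over $x$ starting at $2$. The new $c(\alpha,\gamma)$ is positive whenever the visible energies of $\alpha$ and $\gamma$ differ, and the Borel--Cantelli lemma gives the first claim.

Two distinct sequences with the same first base and the same visible energies give the same law to the data. If a convergent estimator exists, they cannot both have positive probability. The second claim then follows from the first.

Finally, two distinct sequences that share their first two bases first differ at some site $x+1\ge3$. By \eqref{H}, their energies differ at the visible site $x$. Thus $c>0$ for every such pair, and \eqref{pair} and the Borel--Cantelli lemma give the third claim.
\end{proof}

\end{document}
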